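# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE OF ARBITRARY ESTIMATES OF A DENSITY, ITS DERIVATIVES, AND A DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X_1,X_2,\dots$ is a random sample from a distribution $F$ on $\mathbb R^d$. On the line, Nadaraya [12] showed that suitable kernel estimates converge uniformly with probability one when $F$ has a uniformly continuous density. Schuster [13] proved the converse: under his conditions on the kernel and the bandwidths, uniform convergence forces $F$ to be absolutely continuous with such a density. His theorem concerns one method, and leaves open whether the obstacle lies in the method or in the problem.

The same question arises in total variation. Kernel estimates converge for every absolutely continuous $F$ (Devroye [5]). One can also allow atoms, and any part dominated by a known measure (Barron, Györfi and van der Meulen [1]). Every estimate fails at some singular $F$ chosen to defeat it (Devroye and Györfi [6]), but this does not say which singular distributions are responsible.

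On the general question, Le Cam and Schwartz [9] gave an abstract criterion for the existence of consistent estimates. Devale, Devulapalli and Hanneke [4] showed that separability is sufficient, but not necessary, for estimating countably many means uniformly. Maillard [10] studies density estimation in the uniform norm over general countable models.

We shall find the exact limiting error of the best estimate, among estimates of every kind, in three problems.

In Section 2 the loss is the uniform error in a density or in one of its derivatives, assumed essentially bounded. For any class of densities, the least limiting error is the infimum of the radii for which countably many balls cover the class of functions to be estimated. Uniform convergence is thus possible exactly when that class is separable. For a translation invariant class this means uniform continuity, so Schuster's condition is necessary for all estimates which move with the data.

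In Section 3 the loss is total variation. On a class closed under real-analytic changes of variable, the least limiting error is the supremum of the singular continuous masses. On a class closed under the addition of independent noise, it is the supremum of the singular masses, atoms included. Every singular continuous distribution is therefore an obstacle.

In Section 4 we require only that the estimate move with the data, and we find the least limiting total variation error for every $F$. For distributions obeying a zero-one law, among them all infinite convolutions of discrete distributions, this error is 0 or 1, and we say which. On the line the result reads as follows. If such an $F$ is absolutely continuous, or if its location can be read off exactly from finitely many observations with positive probability, then some estimate converges. Otherwise every estimate is, with probability one, singular with respect to $F$. The Cantor distribution and all singular Bernoulli convolutions with infinitely many equally likely signs are of the second kind. Some other singular continuous distributions are of the first.

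We obtain no rates of convergence. The estimates of Section 2 are built from the given class, and those of Section 4 use knowledge of $F$ up to a translation.

**2. Uniform convergence of arbitrary estimates.** An estimate is a measurable function of $X_1,\dots,X_n$. It is *equivariant* if adding $t$ to every observation translates the estimate by $t$.

We first describe a rule which accepts the first candidate that agrees with the data. The device is an old one (see Cover [3]), and a version of it is used in [4].

Let $\varphi_1,\varphi_2,\dots$ be bounded Borel functions. Put $m(q)=E\varphi_q(X_1)$, and let $m_n(q)$ be the average of $\varphi_q$ over the first $n$ observations. For real sequences write $\delta(c,c')=\sup_q|c(q)-c'(q)|$. A *list* is a sequence $c_1,c_2,\dots$ of real sequences. Its entries may depend on the data, provided the first $j_n$ of them are functions of $X_1,\dots,X_n$, where $j_n\to\infty$. The *choice at level $r$* is the first of these $j_n$ entries which satisfies

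$$|c_j(q)-m_n(q)|\le r+n^{-1/3}\sup|\varphi_q|,\qquad q=1,\dots,n. \tag{1}$$

If none does, a fixed default is chosen.

**Lemma 2.1.** *The following hold with probability one.*

(a) *If some entry satisfies $\delta(c_j,m)\le r$, then for all large $n$ the choice at level $r$ is the first such entry.*

(b) *Suppose that for each $l$ we have a list containing an entry within $1/l$ of $m$, and let $c^l_n$ be the choice from it at level $1/l$. Let $L_n$ be the largest $L\le n$ such that $\delta(c_n^L,c_n^l)\le2/l$ for all $l\le L$. Then $\delta(c_n^{L_n},m)\to0$.*

**Proof.** By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely

$$|m_n(q)-m(q)|\le n^{-1/3}\sup|\varphi_q|,\qquad q\le n,$$

for all large $n$. An entry within $r$ of $m$ then satisfies (1). Each of the finitely many entries before the first such entry differs from $m$ by more than $r$ at some fixed $q$, and so eventually violates (1). This proves (a).

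For (b), fix $L$. For large $n$ we have $\delta(c_n^l,m)\le1/l$ for all $l\le L$. Hence $L_n\ge L$ and $\delta(c_n^{L_n},m)\le3/L$.

**Lemma 2.2.** *Let $\mathcal F$ be a class of densities, and let each $f\in\mathcal F$ be assigned a point $g_f$ of a metric space. Suppose that for each $f$ there is an $n$ such that, with positive probability under $f$, the estimate $T_n$ is within $r$ of $g_f$. Then $\{g_f\}$ is a countable union of sets of diameter at most $2r$.*

**Proof.** The set $A_f\subset\mathbb R^{dn}$ of samples for which $T_n$ is within $r$ of $g_f$ has positive Lebesgue measure. By the density theorem it fills more than half of some cube $Q$ with rational vertices. There are countably many pairs $(n,Q)$. If $f$ and $f'$ have the same pair, then $A_f$ meets $A_{f'}$, and so $g_f$ is within $2r$ of $g_{f'}$.

Now let $D$ be a fixed partial derivative, of order zero or more, taken in the sense of distributions. Let $\|\cdot\|$ denote the essential supremum norm. The next fact is classical (see Nachbin [11]).

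**Lemma 2.3.** *A subset of $L^\infty$ of diameter at most $2r$ lies in a closed ball of radius $r$.*

**Proof.** Let $u$ be the least upper bound of the set in the lattice $L^\infty$. Every member $g$ satisfies $g\le u\le g+2r$, so $u-r$ serves as the center.

Let $\mathcal F$ be any class of densities with $Df\in L^\infty$. Define $\rho(\mathcal F)$ to be the infimum of those $r$ for which $\{Df:f\in\mathcal F\}$ is covered by countably many closed balls of radius $r$ in $L^\infty$.

**Theorem 2.4.** (a) *There are estimates $T_n$ such that, for every $f\in\mathcal F$,*

$$\limsup_n\|T_n-Df\|\le\rho(\mathcal F)$$

*with probability one.*

(b) *If $r<\rho(\mathcal F)$, then for any estimates $T_n$ there is an $f\in\mathcal F$ under which, with probability one, $\|T_n-Df\|>r$ for all $n$.*

**Proof.** If (b) were false, Lemmas 2.2 and 2.3 would give $\rho(\mathcal F)\le r$.

For (a) we may assume that $\rho=\rho(\mathcal F)$ is finite. Choose smooth compactly supported functions $\psi_q$ dense in the unit ball of $L^1$. Take $\varphi_q=\pm D\psi_q$, with the sign for which $m(q)=\int\psi_q\,Df$. If $c\in L^\infty$ is identified with the sequence $\int\psi_qc$, then $\delta$ is the distance in $L^\infty$.

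Let the $i$th list consist of the centers of a cover by balls of radius $\rho+1/i$, and let $c_n^i$ be the choice from it at level $\rho+1/i$. Define, pointwise,

$$T_n=\max_{l\le n}\Big\{\min_{i\le l}\,(c_n^i+1/i)-2/l\Big\}.$$

Fix $L$ and write $g=Df$. By Lemma 2.1(a), for large $n$ we have $\|c_n^i-g\|\le\rho+1/i$ for all $i\le L$. The term $l=L$ of the maximum is then at least $g-\rho-2/L$. A term with $l\ge L$ is at most $c_n^L+1/L\le g+\rho+2/L$. A term with $l<L$ is at most $c_n^l-1/l\le g+\rho$. Thus $\|T_n-g\|\le\rho+2/L$, and $L$ was arbitrary.

**Corollary 2.5.** *A necessary and sufficient condition for the existence of estimates converging uniformly to $Df$ for every $f\in\mathcal F$, either in probability or with probability one, is that $\{Df:f\in\mathcal F\}$ be separable in $L^\infty$.*

This is the case $\rho(\mathcal F)=0$. By Lemmas 2.1(b) and 2.2, separability is also necessary and sufficient for any other distance between densities which has the form $\delta$, such as the $L^p$ distance between derivatives.

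For $g\in L^\infty$ put $\operatorname{osc}g=\limsup_{t\to0}\|g(\cdot-t)-g\|$. This vanishes exactly when $g$ has a uniformly continuous version, as one sees by mollifying $g$.

**Corollary 2.6.** *Let $f$ be a density with $Df\in L^\infty$.*

(a) *The class of translates of $f$ has $\rho=\frac12\operatorname{osc}Df$.*

(b) *Every equivariant estimate satisfies $\|T_n-Df\|\ge\frac12\operatorname{osc}Df$ with probability one.*

(c) *A translation invariant class $\mathcal F$ admits uniformly convergent estimates if and only if $Df$ has a uniformly continuous version for every $f\in\mathcal F$.*

**Proof.** Let $g=Df$, and suppose that balls of radius $r$ with centers $c_j$ cover the translates of $g$. The sets $\{\theta:\|g(\cdot-\theta)-c_j\|\le r\}$ are closed, since the norm is a supremum of continuous functions of $\theta$. By Baire's theorem one of them has an interior point, whence $\operatorname{osc}g\le2r$.

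Conversely, suppose that $\operatorname{osc}g<2r$. Then the translates corresponding to a sufficiently small cube of values of $\theta$ form a set of diameter at most $2r$, and Lemma 2.3 applies. This proves (a).

The error of an equivariant estimate has the same distribution at every translate, so (b) follows from (a) and Lemmas 2.2 and 2.3.

The necessity in (c) follows from (a). For the sufficiency, a uniformly continuous $Df$ is a uniform limit of functions $(Df)*\psi=f*D\psi$ with $\psi$ smooth and compactly supported. It therefore belongs to the separable space of continuous functions vanishing at infinity.

**3. The necessity of absolute continuity.** From now on the estimates are probability measures, and the loss is

$$\tau(G,H)=\sup_A|G(A)-H(A)|.$$

For probability measures, $1-\tau(G,H)$ is the mass of the minimum $G\wedge H$. Write $F=F_{AC}+F_S+F_D$ for the decomposition into absolutely continuous, singular continuous and discrete parts. Let $\sigma(F)$ and $\pi(F)$ be the masses of $F_S$ and $F_D$.

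Let $K_n$ be the distribution given by the kernel estimate with bandwidth $n^{-1/(3d)}$ and a bounded, compactly supported probability density as kernel. Let $K_n^*$ be the same estimate, except that every observation which is tied with another is left as a point mass $1/n$. The following lemma is essentially contained in [1] and [5].

**Lemma 3.1.** *For every $F$, with probability one,*

$$\limsup\tau(K_n,F)\le\sigma(F)+\pi(F),\qquad\limsup\tau(K_n^*,F)\le\sigma(F).$$

**Proof.** Label each observation by the part of $F$ from which it was drawn. Let $h_n(x)$ be the contribution to the kernel estimate of the observations drawn from $F_{AC}$, and let $h$ be the density of $F_{AC}$. At Lebesgue points $Eh_n(x)\to h(x)$. Since $h_n(x)$ is an average of $n$ independent terms of size $O(n^{1/3})$, Hoeffding's inequality gives $h_n(x)\to h(x)$ almost surely. By Fubini's theorem and dominated convergence, $\int\min(h_n,h)\to\int h$ almost surely. This gives the first bound.

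Observations drawn from $F_{AC}$ are almost surely never tied, and the mass given by $K_n^*$ to each atom of $F$ converges to the true mass. This gives the second.

As in [6], we obtain lower bounds by choosing the true distribution at random.

**Lemma 3.2.** *Let $G$ be a random distribution, and let $G'\le G$ be a random Lebesgue-singular measure of fixed mass $m>0$. Given these, let $X=(X_1,\dots,X_n)$ be a sample from $G$, and let $X_0$ be an independent observation from $G'/m$. If the conditional distribution of $X_0$ given $X$ is absolutely continuous, then every estimate $T=T(X)$ satisfies $\tau(T,G)\ge m$ with probability one.*

**Proof.** Let $Q_j(z)$ be the dyadic cube of side $2^{-j}$ containing $z$. Let $N(X)$ be the set of $z$ for which $\limsup_j2^{jd}\,T(Q_j(z))=\infty$. This set is jointly measurable in $z$ and $X$. By the differentiation theorem it is Lebesgue null and carries the singular part of $T$.

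The hypothesis gives $P\{X_0\in N(X)\}=0$, so that $G'(N(X))=0$ almost surely. If $M$ is a null set carrying $G'$, then $M\setminus N(X)$ has $T$-measure zero and $G$-measure at least $m$.

**Theorem 3.3.** *Let $F$ be any distribution and $T_n$ any sequence of estimates.*

(a) *There is a real-analytic diffeomorphism $\Phi$ of $\mathbb R^d$ such that, in sampling from $G=F\circ\Phi^{-1}$, with probability one $\tau(T_n,G)\ge\sigma(F)$ for all $n$.*

(b) *There is a distribution $\mu$ such that, in sampling from $G=F*\mu$, with probability one $\tau(T_n,G)\ge\sigma(F)+\pi(F)$ for all $n$.*

**Proof.** In each part we may assume that the bound is positive. By Fubini's theorem it suffices to find a random $\Phi$, or a random $\mu$, for which Lemma 3.2 applies for every $n$.

(a) Enumerate the functions $\cos\langle u,y\rangle$ and $\sin\langle u,y\rangle$, $u\in\mathbb Q^d$, as $\chi_1,\chi_2,\dots$, and let $u_j$ be the frequency of $\chi_j$. With independent standard normal vectors $\xi_j$, put

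$$\Phi(y)=y+\frac1{4\sqrt d}\sum_j2^{-j}e^{-j|u_j|}\,\xi_j\,\chi_j(y).$$

Almost surely the series converges uniformly on bounded subsets of $\mathbb C^d$, so $\Phi$ is analytic. The Lipschitz constant of $\Phi(y)-y$ has expectation at most $\frac14$. The event $B$ that it is less than $\frac12$ therefore has positive probability, and on $B$ the map $\Phi$ is a diffeomorphism.

Draw $Y_1,\dots,Y_n$ from $F$ and $Y_0$ from $F_S/\sigma(F)$, independently of one another and of $\Phi$, and set $X_i=\Phi(Y_i)$. Almost surely $Y_0$ differs from all the other $Y_i$. Distinct characters are linearly independent, so the sequence $(\chi_j(Y_0))_j$ is not a linear combination of the sequences $(\chi_j(Y_i))_j$, $1\le i\le n$. Given $Y_0,\dots,Y_n$ and $X_1,\dots,X_n$, the vector $X_0$ is therefore normal with nonsingular covariance.

Thus the conditional distribution of $X_0$ given $X$ is absolutely continuous. This property survives conditioning on $B$, which creates no new events of positive probability. On $B$ the measure $G'=F_S\circ\Phi^{-1}$ is singular, and Lemma 3.2 applies.

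(b) The measure $F'=F_S+F_D$ is carried by an increasing union of compact null sets $C_k$. Choose $\delta_k>0$ with $\delta_{k+1}\le\delta_k/2$, so small that the closed $2\delta_{k+1}$-neighborhood of $C_k$ has Lebesgue measure at most $4^{-k}$. Let the $U_k$ be independent and uniform on the balls of radius $\delta_k$ about the origin. Given the $U_k$, let $\mu$ be the distribution of $\sum\varepsilon_kU_k$, where the $\varepsilon_k$ are independent and equal to 0 or 1 with equal probability.

The support of $\mu$ is covered by $2^k$ balls of radius $2\delta_{k+1}$. Hence $C_j+\operatorname{supp}\mu$ has measure at most $2^{-k}$ for every $k\ge j$, and $G'=F'*\mu$ is singular.

Write $X_i=Y_i+\sum_k\varepsilon_{ik}U_k$, where $Y_0$ is drawn from the normalized $F'$ and the other $Y_i$ from $F$. Almost surely there is a first $k$ with $\varepsilon_{0k}=1$ and $\varepsilon_{1k}=\dots=\varepsilon_{nk}=0$. Condition on all the $Y_i$, all the $\varepsilon_{il}$, and all the $U_l$ with $l\ne k$. Then $X_1,\dots,X_n$ are fixed, while $X_0$ is uniform on a ball. Lemma 3.2 again applies.

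Lemma 3.1 and Theorem 3.3 combine to give the following.

**Corollary 3.4.** *On a class of distributions closed under real-analytic diffeomorphisms, the least worst-case limiting error is $\sup\sigma(F)$, and $K_n^*$ attains it. On a class closed under convolution with arbitrary distributions it is $\sup\{\sigma(F)+\pi(F)\}$, and $K_n$ attains it.*

*In particular, consistent estimates exist on a class of the first kind if and only if no member has a singular continuous part. They exist on a class of the second kind if and only if every member is absolutely continuous.*

**4. A necessary and sufficient condition for the convergence of an equivariant estimate.** We now ask for less. Fix $F$, write $F_t(A)=F(A-t)$, and require only that the estimate work at the translates of $F$. Put

$$\omega(t)=\tau(F,F_t).$$

This function is symmetric and subadditive. It is lower semicontinuous, because $\tau$ can be computed as a supremum over continuous test functions.

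For $y=(y_1,\dots,y_n)\in(\mathbb R^d)^n$ write $y+t=(y_1+t,\dots,y_n+t)$. For a Borel set $E\subset(\mathbb R^d)^n$ let

$$\Delta(E)=\{t:\ y\in E\text{ and }y+t\in E\text{ for some }y\}.$$

We say that $F$ is *located within* a set $W$ if there are an $n$ and an $E$ with $F^n(E)>0$ and $\Delta(E)\subset W$. By passing to a subset, $E$ can be taken compact and of arbitrarily small diameter. To be located within $\{0\}$ means that, with positive probability, finitely many observations determine the translation exactly. Define

$$\ell(F)=\inf\{r: F\text{ is located within }\{\omega\le r\}\}.$$

**Lemma 4.1.** *Let $S(x)$ be a finite measure on $\mathbb R^d$ depending measurably on $x\in(\mathbb R^d)^n$. Suppose that, for all $(\theta,y)$ in a set of positive $d\theta\times F^n$ measure, the part of $F_\theta$ singular with respect to $S(y+\theta)$ has mass at most $r$. Then $\ell(F)\le r$.*

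**Proof.** Fix $\epsilon>0$. Let $\varphi$ range over the countable family of finite combinations, with nonnegative rational coefficients, of indicators of rational boxes. Call $(\theta,y)$ *good for $\varphi$* if the measure $\nu=\varphi\,S(y+\theta)$ satisfies

$$\nu(\mathbb R^d)\ge1-r-\epsilon,\qquad\sup_A\{\nu(A)-F_\theta(A)\}\le\epsilon.$$

By approximating the Radon–Nikodym derivative in $L^1(S(y+\theta))$, we see that every pair in the given set is good for some $\varphi$. Hence for one $\varphi$ the good pairs form a Borel set of positive measure.

Substitute $\theta=z-y_1$. By Fubini's theorem there is a $z$ for which

$$E=\{y:(z-y_1,y)\text{ is good for }\varphi\}$$

has $F^n(E)>0$. If $y$ and $y+t$ both lie in $E$, they give the same argument $y-y_1+z$ of $S$, and thus the same $\nu$. With $\theta=z-y_1$, the measure $F_\theta\wedge F_{\theta-t}$ therefore has mass at least $\nu(\mathbb R^d)-2\epsilon$. Consequently $\omega(t)\le r+3\epsilon$.

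**Theorem 4.2.** *Let $F$ be any distribution on $\mathbb R^d$.*

(a) *For any estimates $T_n$ and almost every $\theta$, in sampling from $F_\theta$ we have with probability one $\tau(T_n,F_\theta)\ge\ell(F)$ for all $n$. For equivariant estimates this holds for every $\theta$.*

(b) *For every $r>\ell(F)$ there are equivariant estimates with $\limsup\tau(T_n,F)\le r$ with probability one. If $\ell(F)=0$, there are equivariant estimates with $\tau(T_n,F)\to0$ with probability one.*

**Proof.** The part of $F_\theta$ singular with respect to $T_n$ has mass at most $\tau(T_n,F_\theta)$. So (a) follows from Lemma 4.1, applied to each $n$ and each rational $r<\ell(F)$.

For (b), take a compact $E\subset(\mathbb R^d)^k$ with $F^k(E)>0$ and $\Delta(E)\subset\{\omega\le r\}$. For $x\in(\mathbb R^d)^k$, let $u(x)$ be the lexicographically least point of the compact set $\{u:x-u\in E\}$. If that set is empty, put $u(x)=x_1$. The function $u$ is Borel and equivariant, and

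$$\tau(F_{u(y+\theta)},F_\theta)\le r\qquad\text{whenever }y\in E. \tag{2}$$

Divide the sample into consecutive blocks of length $k$, and let $u_j$ be the value of $u$ on the $j$th block. Almost surely some block lies in $E$, so some $F_{u_j}$ is within $r$ of $F$.

Apply Lemma 2.1, conditionally on $X_1$, to the observations $X_i-X_1$, $i\ge2$. For the $\varphi_q$ take the indicators of the finite unions of half-open rational boxes, so that $\delta=\tau$. For the list take $F_{u_j-X_1}$, $j=1,2,\dots$, with default $F$. Translate the chosen entry by $X_1$. The result is equivariant, and by Lemma 2.1(a) it is eventually within $r$ of $F$. If $\ell(F)=0$, form such a list for each $r=1/l$ and use Lemma 2.1(b).

We now evaluate $\ell(F)$ for a large class of distributions. Call $F$ *pure* if there is a countable subgroup $\Gamma$ of $\mathbb R^d$ such that $F(A)$ is 0 or 1 for every Borel set with $A+\Gamma=A$.

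Absolutely continuous distributions are pure, with $\Gamma=\mathbb Q^d$. So is the distribution of any almost surely convergent series of independent discrete random vectors: take for $\Gamma$ the group generated by their values and use the zero-one law. This is the argument of Jessen and Wintner [8].

Let

$$V=\{v:\omega(sv)\to0\text{ as the real number }s\to0\}.$$

By subadditivity $V$ is a linear subspace, and $\omega(v)\to0$ as $v\to0$ within $V$. We have $V=\mathbb R^d$ exactly when $F$ is absolutely continuous. Indeed, if $\omega$ is continuous at 0, then $F$ is the limit in total variation of its mollifications, and the converse is the continuity of translation in $L^1$.

For a finite measure $\nu$ write $\nu^\Gamma=\sum_{\gamma\in\Gamma}c_\gamma\nu_\gamma$, with fixed positive weights summing to one.

**Lemma 4.3.** *Let $\nu$ be a finite measure on a Euclidean space. If $t_k\to0$ and $\tau(\nu,\nu_{t_k})\to0$, then the same is true of every finite measure absolutely continuous with respect to $\nu$.*

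**Proof.** The assertion is immediate when the density is bounded and uniformly continuous, and such functions are dense in $L^1(\nu)$.

**Lemma 4.4.** *If $F$ is pure and $\nu$ is a finite measure, then each $F_\theta$ is either absolutely continuous or singular with respect to $\nu^\Gamma$.*

**Proof.** Suppose that $\nu^\Gamma(N)=0<F_\theta(N)$. Then $N+\Gamma$ is $\nu^\Gamma$-null, and by purity it has $F_\theta$-measure one.

**Lemma 4.5.** *If $F$ is pure and $e\notin V$, then $\omega(se)=1$ for almost every real $s$.*

**Proof.** Let $G$ be the mixture of the $F_{se}$ with $s$ standard normal. Translation in the direction $e$ is continuous in total variation at $G^\Gamma$. By Lemma 4.3, $F$ cannot be absolutely continuous with respect to $G^\Gamma$. By Lemma 4.4 there is then a set $N$ with $F(N)=1$ and $G(N)=0$. Hence $F_{se}(N)=0$ for almost every $s$.

The next lemma says that a small translation which preserves a fixed fraction of a pure distribution preserves some of every part of it. The proof follows a familiar idea in the harmonic analysis of singular measures, that limits which commute with an ergodic group are constant (compare Brown and Moran [2], and Host, Méla and Parreau [7]).

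**Lemma 4.6.** *Let $F$ be pure, let $s_k\to0$, and suppose that $\limsup\omega(s_k)<1$. Then for every $n$ and every $E$ with $F^n(E)>0$, we have $s_k\in\Delta(E)$ for infinitely many $k$.*

**Proof.** Let $\Lambda$ be the countable group generated by $\Gamma$ and the $s_k$, and put $\mu=F^\Lambda$. For $\lambda\in\Lambda$ the measures $\mu_\lambda$ and $\mu$ are equivalent. The formula

$$U_\lambda h=h(\cdot-\lambda)\,(d\mu_\lambda/d\mu)^{1/2}$$

therefore defines commuting unitary operators on the separable real space $L^2(\mu)$. Along a subsequence, $U_{s_k}$ converges weakly to a contraction $W$.

Let $M_\varphi$ denote multiplication by a bounded uniformly continuous function $\varphi$. Then

$$U_{s_k}M_\varphi-M_\varphi U_{s_k}=(M_{\varphi(\cdot-s_k)}-M_\varphi)\,U_{s_k},$$

which tends to zero in norm. So $W$ commutes with $M_\varphi$, and $W\varphi=\varphi\,W1$. Since these $\varphi$ are dense, $W$ is multiplication by the bounded function $v=W1$.

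The operator $W$ also commutes with each $U_\gamma$, $\gamma\in\Gamma$. Thus $v(\cdot-\gamma)=v$ almost everywhere with respect to $\mu$. After a change on a $\Gamma$-invariant null set, $v$ is $\Gamma$-invariant, and by purity it equals a constant $\alpha$ almost everywhere with respect to $F$.

Put $p=(dF/d\mu)^{1/2}$. Then $U_{s_k}p=(dF_{s_k}/d\mu)^{1/2}$, and since $\sqrt{ab}\ge\min(a,b)$,

$$\alpha=\langle Wp,p\rangle=\lim\langle U_{s_k}p,p\rangle\ge1-\limsup\omega(s_k)>0.$$

The tensor powers $U_{s_k}^{\otimes n}$ converge weakly to $W^{\otimes n}$ on $L^2(\mu^n)$. This is clear on product functions, and extends to all functions because the operators are contractions. For $h=1_E\,p^{\otimes n}$ we obtain

$$\langle U_{s_k}^{\otimes n}h,h\rangle\to\alpha^nF^n(E)>0.$$

The function $U_{s_k}^{\otimes n}h$ vanishes off $E+s_k$, and $h$ vanishes off $E$. These two sets therefore meet for all large $k$ in the subsequence.

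We can now prove the principal result of this section.

**Theorem 4.7.** *If $F$ is located within $V$, then $\ell(F)=0$. If $F$ is pure and is not located within $V$, then $\ell(F)=1$.*

*Thus, for pure $F$, location within $V$ is necessary and sufficient for some equivariant estimate to converge in total variation. When it fails, every equivariant estimate is with probability one singular with respect to $F$.*

**Proof.** Suppose that $\Delta(E)\subset V$. Taking $E$ of small diameter makes $\omega$ as small as we please on $\Delta(E)$. This proves the first assertion.

Now let $F$ be pure with $\ell(F)<1$. We must show that $F$ is located within $V$.

Choose $E$ and $u$ as in (2), with $r<1$. For $y\in E$ the measures $F_\theta$ and $F_{u(y+\theta)}$ are not mutually singular. By Lemma 4.4, $F_\theta$ is absolutely continuous with respect to $S(y+\theta)$, where $S(x)=(F_{u(x)})^\Gamma$. Lemma 4.1 then gives $\ell(F)=0$.

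Suppose that $F$ is not located within $V$. For each $k$ there is a set $E_k$ of positive measure and diameter at most $1/k$ with $\Delta(E_k)\subset\{\omega\le1/k\}$. It cannot satisfy $\Delta(E_k)\subset V$. We thus find points $t_k\notin V$ with $t_k\to0$ and $\omega(t_k)\to0$.

Let $w_k$ be the component of $t_k$ orthogonal to $V$. Then $w_k\ne0$ and $w_k\to0$. Also $\omega(w_k)\to0$, since $t_k-w_k$ tends to zero within $V$. Passing to a subsequence, we may assume that $w_k/|w_k|$ converges to a unit vector $e$ orthogonal to $V$.

Let $m_k$ be the least positive integer with $\omega(m_kw_k)\ge\frac12$, and put $s_k=m_kw_k$. We claim that $m_k$ exists for large $k$ and that $s_k\to0$. By Lemma 4.5 there are arbitrarily small $s>0$ with $\omega(se)=1$. For such an $s$ the multiples $\lceil s/|w_k|\rceil\,w_k$ converge to $se$. By lower semicontinuity, $\omega$ exceeds $\frac12$ at these multiples for large $k$. Hence $|s_k|\le s+|w_k|$ for large $k$, and the claim follows.

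By the minimality of $m_k$,

$$\tfrac12\le\omega(s_k)\le\tfrac12+\omega(w_k),$$

so Lemma 4.6 applies to the sequence $s_k$. Every set $E$ of positive measure therefore has a point of $\Delta(E)$ at which $\omega\ge\frac12$. This contradicts $\ell(F)=0$.

The last two assertions follow from Theorem 4.2.

On the line, $V=\{0\}$ unless $F$ is absolutely continuous. For the classical singular distributions the condition is then easily decided.

**Corollary 4.8.** *Let $F$ be the distribution of an almost surely convergent series $\sum\xi_k$ of independent discrete real random variables. Let $q_k$ be the second largest of the point probabilities of $\xi_k$, and suppose that $\sum_kq_k^n=\infty$ for every $n$. Then $\ell(F)=0$ if $F$ is absolutely continuous, and $\ell(F)=1$ otherwise.*

**Proof.** Since $F$ is pure, it suffices to show that $F$ is not located within $\{0\}$. Let $F^n(E)>0$, and write a sample as $Y_i=\sum_k\xi_{ik}$, $i\le n$. When $q_k>0$, let $a_k$ and $b_k$ be two most probable values of $\xi_k$.

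We may generate the independent columns $(\xi_{1k},\dots,\xi_{nk})$ as follows. With probability $2q_k^n$ the column is declared special, and a fair coin then makes all its entries $a_k$ or all its entries $b_k$. Otherwise it is drawn from the appropriate residual distribution. Almost surely infinitely many columns are special.

Let $R_K$ reverse the coin of the first special column after the $K$th. This transformation preserves probability and leaves the first $K$ columns unchanged. Approximating the event $A=\{Y\in E\}$ by events depending on finitely many columns, we find that $P(A\cap R_K^{-1}A)\to P(A)>0$. But $R_K$ adds the same nonzero number $\pm(a_k-b_k)$ to every $Y_i$. Hence $\Delta(E)\ne\{0\}$.

The corollary covers the Cantor distribution and every infinite Bernoulli convolution $\sum\pm r_k$ with nonzero $r_k$ and equally likely signs, however the terms overlap. We close with three examples on the other side.

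*Example 1.* Let $F$ be the distribution of $\sum\varepsilon_k4^{-k}$, where the $\varepsilon_k$ are independent and equal to 0 or 1, with $P\{\varepsilon_k=1\}=q_k\le\frac12$ and $\sum q_k=\infty$. This distribution is singular continuous. We claim that $\ell(F)=0$ if $\sum q_k^n<\infty$ for some $n$. By Corollary 4.8, $\ell(F)=1$ otherwise.

Let $E$ consist of those $n$-tuples with digits 0 and 1 in which no column of digits is made up entirely of ones. Then $F^n(E)=\prod(1-q_k^n)>0$. Expansions in base 4 with digits $-1,0,1$ are unique, so the differences $y_i-y_1$ determine all the $\varepsilon_{ik}-\varepsilon_{1k}$. On $E$ we have $\min_i\varepsilon_{ik}=0$, so they determine $y$. Thus $\Delta(E)=\{0\}$, and Theorem 4.7 applies.

For instance, a convergent equivariant estimate exists when $q_k=1/(k+1)$, and none exists when $q_k=1/\log(k+7)$.

*Example 2.* Let $F$ be a nonatomic distribution on the graph of a strictly convex function in the plane. Two distinct points of the graph are determined by their difference. So $F$ is located within $\{0\}$ and $\ell(F)=0$. By Theorem 3.3(a), however, no estimate converges at all the analytic images of $F$.

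*Example 3.* Purity cannot be dropped from Theorem 4.7. For $j,k\ge1$ put $L_{jk}=2^{k\max(k-j,0)}$ and $b_k=2^{-k^3}$. Let $G_j$ be the distribution of $\sum_kb_kU_{jk}$, where the $U_{jk}$ are independent and uniform on $\{0,\dots,L_{jk}-1\}$. Put

$$F=\sum_{j\ge1}2^{-j}G_j.$$

We have $\sum_{l>k}b_lL_{1l}<b_k$, so the digits are determined by the sum and each $G_j$ is continuous. All the supports lie in that of $G_1$, which is covered by $2^{(k^3-k)/3}$ intervals of length $b_k$ for every $k$. Hence $F$ is singular continuous and $V=\{0\}$.

Take $n=1$ and $E=\operatorname{supp}G_j$. Every $t\in\Delta(E)$ has the form $\sum_{k>j}b_kt_k$ with integers $|t_k|<L_{jk}$. For $i<j$ it follows that

$$\tau(G_i,(G_i)_t)\le\sum_{k>j}L_{jk}/L_{ik}\le2^{-j}.$$

Thus $\omega(t)\le3\cdot2^{-j}$ on $\Delta(E)$, and $\ell(F)=0$.

On the other hand, $\omega(b_k)\le\sum_j2^{-j}/L_{jk}\to0$. Let $E$ now be any set with $F^n(E)>0$. By Lemma 4.3, the restriction of $F^n$ to $E$ is the limit in total variation of its translates by $(b_k,\dots,b_k)$. Hence $b_k\in\Delta(E)$ for large $k$, and $F$ is not located within $V$.
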